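\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{A direct proof of the Bonnabel--Slotine contraction theorem for the Extended Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bonnabel and Slotine showed that the virtual observer attached to a deterministic Extended Kalman Filter contracts a ball around the estimate, provided the Riccati solution is bounded and a matrix inequality holds within a fixed distance of the estimate. Their proof invokes the general theorem on contraction regions. Here the full statement, with the same radius and rate, is deduced by elementary calculus from one scalar identity for the difference of two solutions. Under bounds on the second derivatives, and for positive rates, the same computation doubles their guaranteed radius of attraction, as far as those bounds remain valid.
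\end{abstract}

\section{Introduction}

The Extended Kalman Filter (EKF) estimates the state of a nonlinear system with the gain that the Kalman--Bucy filter \cite{KB} prescribes for the linearization at the current estimate. Its convergence is in general only local. The classical analyses assume or establish bounds on the solution $P$ of the Riccati equation, and then use the squared $P^{-1}$-norm of the error as a Lyapunov function, see \cite{BBJ,Reif,Krener}.

Bonnabel and Slotine \cite{BS} obtained an incremental result. They regard the estimate and the true state as two solutions of one virtual system, in the sense of \cite{JS,WS}. Their Theorem~1 says that if $P$ is bounded and a certain matrix inequality holds in a tube around the estimate, then a moving ball is invariant and any two solutions in it approach each other at a prescribed rate. The proof derives a matrix identity for infinitesimal displacements. The passage to actual solutions, invariance included, is left to Theorem~2 of Lohmiller and Slotine \cite{LS}.

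This note gives a complete proof which needs neither infinitesimal displacements nor a general stability theorem. The derivative of the squared distance between two solutions is expressed exactly through the slack in the matrix inequality, averaged over the segment that joins them. This average is nonnegative inside the ball, which gives contraction. It is positive when one end of the segment is the estimate, which gives invariance. Averaging over a segment is a classical device associated with Demidovich \cite{Dem,Pavlov}, and the completion of a square used below comes from \cite{BS}. The contribution is to arrange these so that one formula yields the whole theorem.

Section~\ref{general} contains the theorem and its entire proof. Section~\ref{sufficient} draws explicit bounds from the same computation. Section~\ref{links} compares the argument with earlier ones.

\section{The contraction theorem}\label{general}

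Let the system be
\[
\dot x=f(x,t),\qquad y_m=h(x,t),\qquad x\in\RR^n,\quad y_m\in\RR^p,
\]
where $f$, $h$ and the Jacobians $A=\partial f/\partial x$, $C=\partial h/\partial x$ are continuous. Write $\hat A=A(\hat x(t),t)$ and $\hat C=C(\hat x(t),t)$. The EKF is
\begin{align}
\dot{\hat x}&=f(\hat x,t)-K(t)\bigl(h(\hat x,t)-y_m(t)\bigr),\qquad K=P\hat C^TR^{-1},\label{ekf}\\
\dot P&=\hat AP+P\hat A^T+Q-P\hat C^TR^{-1}\hat CP.\label{riccati}
\end{align}
The matrices $Q$ and $R$ are symmetric positive definite. The first is constant, with smallest eigenvalue $\underline q$, and the second may depend continuously on $t$. Symmetric matrices are ordered as quadratic forms, and $\norm\cdot$ is the Euclidean norm or its operator norm.

\paragraph*{Assumption 1} The output $y_m$ and the solution $(\hat x,P)$ of \eqref{ekf}--\eqref{riccati} are defined for all $t\ge0$, and $P(t)$ is symmetric with $0<P(t)\le\overline pI$.

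\medskip
This is assumed throughout. The uniform lower bound on $P(t)$ that is also imposed in \cite{BS} will not be needed. The virtual system is
\begin{equation}\label{virtual}
\dot z=f(z,t)-K(t)\bigl(h(z,t)-y_m(t)\bigr),
\end{equation}
where $K(t)$ remains the gain computed along $\hat x$. Both $\hat x$ and $x$ solve it. Distances at time $t$ are measured in the norm
\[
\norm\xi_t=\bigl(\xi^TP(t)^{-1}\xi\bigr)^{1/2}.
\]
Fix a rate $\gamma\ge0$. With $A,C$ evaluated at $(z,t)$, put $\tilde A=A-\hat A$, $\tilde C=C-\hat C$ and
\begin{equation}\label{slack}
S(z,t)=Q-2\gamma P+PC^TR^{-1}CP-P\tilde C^TR^{-1}\tilde CP-\tilde AP-P\tilde A^T.
\end{equation}
The matrix inequality (9) of \cite{BS} is precisely $S(z,t)\ge0$.

\subsection{Main result}

\begin{lem}\label{lem}
Let $z_1,z_2$ solve \eqref{virtual}. Set $\xi=z_1-z_2$, $w=P^{-1}\xi$ and $V=\norm\xi_t^2$. Then
\begin{equation}\label{identity}
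\dot V+2\gamma V=-\int_0^1w^TS(z_2+s\xi,t)\,w\,ds .
\end{equation}
\end{lem}

\paragraph{Proof}
For $a,b\in\RR^p$ write $\langle a,b\rangle=a^TR^{-1}b$ and $|a|^2=\langle a,a\rangle$. We have
\[
\dot V=2w^T\dot\xi-w^T\dot Pw,\qquad \dot\xi=\int_0^1(A-KC)\,\xi\,ds,
\]
with $A,C$ evaluated at $(z_2+s\xi,t)$. Insert $K$ and $\dot P$ from \eqref{ekf}--\eqref{riccati} and use $Pw=\xi$:
\begin{equation}\label{affine}
\dot V=\int_0^1\Bigl(2w^T\tilde A\xi-w^TQw+|\hat C\xi|^2-2\langle\hat C\xi,C\xi\rangle\Bigr)ds .
\end{equation}
The last two terms add up to $|\tilde C\xi|^2-|C\xi|^2$. By \eqref{slack}, the integrand is therefore $-w^TSw-2\gamma V$. \hfill$\square$

\begin{thm}[Bonnabel and Slotine]\label{thm}
Under Assumption~1, let $0\le\gamma<\underline q/(2\overline p)$ and $\rho>0$. Suppose that $S(z,t)\ge0$ whenever $t\ge0$ and $\norm{z-\hat x(t)}\le\rho$. Put
\[
B_t=\bigl\{z:\ \norm{z-\hat x(t)}_t\le\rho/\sqrt{\overline p}\,\bigr\}.
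\]
Then every solution of \eqref{virtual} starting in $B_0$ exists and lies in $B_t$ for all $t\ge0$. Any two such solutions, one of which may be $\hat x$, satisfy
\begin{equation}\label{decay}
\norm{z_1(t)-z_2(t)}_t\le e^{-\gamma t}\,\norm{z_1(0)-z_2(0)}_0,\qquad t\ge0.
\end{equation}
\end{thm}

\paragraph{Proof}
The ball $B_t$ is convex. Since $P\le\overline pI$, its points satisfy $\norm{z-\hat x(t)}\le\rho$, so $S\ge0$ on $B_t$. At its center $\tilde A$ and $\tilde C$ vanish, so there $S\ge Q-2\gamma P>0$.

Let $z_1$ start in $B_0$, and take $z_2=\hat x$ in Lemma~\ref{lem}. Whenever $V=\rho^2/\overline p$, the continuous integrand in \eqref{identity} is nonnegative on $[0,1]$ and positive at $s=0$, so $\dot V<0$. Hence $V$ never exceeds $\rho^2/\overline p$: if it did, we would have $\dot V\ge0$ at the last earlier time with $V=\rho^2/\overline p$. Thus $z_1(t)$ stays in $B_t$. In particular it cannot escape to infinity in finite time, so it exists for all $t\ge0$.

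If now $z_1$ and $z_2$ both start in $B_0$, the segment between them lies in $B_t$ at each time $t$. Then \eqref{identity} shows that $e^{2\gamma t}V$ is nonincreasing, which is \eqref{decay}. \hfill$\square$

\begin{rem}\upshape
This is all of Theorem~1 of \cite{BS}, including its formulation for two solutions. There $\rho=\inf_t r(t)$, where $r(t)$ is a radius within which $S(\cdot,t)\ge0$, so our hypothesis holds. Their geodesic distance is $\norm{z_1-z_2}_t$, because $P(t)$ does not depend on $z$. The factor $e^{-t/\gamma}$ in their display (10) is a misprint for $e^{-\gamma t}$, which is what their stated time constant $1/\gamma$ and their display (11) mean. The printed factor already fails for $f=-x$, $h=0$, $Q=2$, $P\equiv1$ and $\gamma=1/2$.
\end{rem}

\subsection{The case of a linear output}

The global result of \cite{BS} needs only the identity.

\begin{cor}
Let $h$ be linear in $x$ and let $\gamma\ge0$. Under Assumption~1, if $\tilde AP+P\tilde A^T\le(\underline q-2\gamma\overline p)I$ for all $z,t$, then \eqref{decay} holds for any two solutions of \eqref{virtual}.
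\end{cor}

\paragraph{Proof}
Here $\tilde C=0$, so $S\ge0$ everywhere, and \eqref{identity} gives \eqref{decay} as long as both solutions exist. The choice $z_2=\hat x$ rules out escape in finite time. \hfill$\square$

\section{An explicit condition for exponential convergence}\label{sufficient}

Radii can be computed once the variation of the Jacobians is controlled.

\paragraph*{Assumption 2} There are $\alpha\in(0,\infty]$, $\underline r>0$ and $\kappa_A,\kappa_C\ge0$, not both zero, such that for all $t\ge0$ we have $R\ge\underline rI$ and
\[
\norm{\tilde A}\le\kappa_A\norm{z-\hat x},\qquad\norm{\tilde C}\le\kappa_C\norm{z-\hat x}\qquad\text{whenever }\norm{z-\hat x}\le\alpha .
\]

The displayed bounds hold if, as in \cite{BS}, the second derivatives of $f$ and $h$ are bounded by $\kappa_A$ and $\kappa_C$ on that ball. For $0\le\gamma<\underline q/(2\overline p)$, let $\zeta^+$ be the positive zero of the function
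\[
\varphi(\zeta)=\frac{\overline p^2\kappa_C^2}{\underline r}\,\zeta^2+2\overline p\kappa_A\zeta-(\underline q-2\gamma\overline p),
\]
which is increasing on $[0,\infty)$. Let $\underline p>0$ satisfy $P(0)\ge\underline pI$.

\begin{cor}\label{cor2}
Let Assumptions 1 and 2 hold, with $0\le\gamma<\underline q/(2\overline p)$.
\begin{itemize}
\item[(a)] The conclusions of Theorem~\ref{thm} hold with $\rho=\min(\alpha,\zeta^+)$.
\item[(b)] If $\gamma>0$, then the invariance of $B_t$, and \eqref{decay} with $z_2=\hat x$, hold with $\rho=\min(\alpha,2\zeta^+)$.
\end{itemize}
In either case, $\norm{x(0)-\hat x(0)}\le\rho\sqrt{\underline p/\overline p}$ implies
\begin{equation}\label{euclid}
\norm{x(t)-\hat x(t)}\le\sqrt{\overline p/\underline p}\;e^{-\gamma t}\,\norm{x(0)-\hat x(0)},\qquad t\ge0.
\end{equation}
\end{cor}

\paragraph{Proof}
Bounding the terms of \eqref{slack} one by one gives $S\ge-\varphi(\norm{z-\hat x})I$ for $\norm{z-\hat x}\le\alpha$. This proves (a).

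For (b), take $z_2=\hat x$. The integrand of \eqref{affine} is affine in $(A,C)$, so these matrices can be replaced by their averages $\bar A,\bar C$ over $s\in[0,1]$ before the square is completed:
\begin{equation}\label{averaged}
\dot V=2w^T(\bar A-\hat A)\xi-w^TQw+|(\bar C-\hat C)\xi|^2-|\bar C\xi|^2 .
\end{equation}
If $\norm\xi\le\alpha$, then $\norm{\bar A-\hat A}\le\int_0^1\kappa_As\norm\xi\,ds=\kappa_A\norm\xi/2$, and likewise $\norm{\bar C-\hat C}\le\kappa_C\norm\xi/2$. Since $\norm\xi\le\overline p\norm w$ and $V\le\overline p\norm w^2$, we get
\[
\dot V+2\gamma V\le\varphi\bigl(\norm\xi/2\bigr)\norm w^2\le0\qquad\text{whenever }z_1(t)\in B_t .
\]
As $\gamma>0$, this gives $\dot V<0$ on the boundary of $B_t$. Invariance and decay follow as in Theorem~\ref{thm}.

Finally, \eqref{euclid} follows from $\norm\xi\le\sqrt{\overline p}\,\norm\xi_t$ and $\norm\xi_0\le\norm\xi/\sqrt{\underline p}$. \hfill$\square$

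\section{Relation to earlier work}\label{links}

\subsection{Comparison of proofs}

The proof in \cite{BS} is brief on the page because it cites \cite[Theorem~2]{LS}. The argument behind that theorem carries a curve of initial conditions along the flow, estimates its tangent vectors by the variational equation, and integrates to bound its length. Written in full, it needs differentiability of the flow in the initial condition. It also needs a proof that the whole transported curve stays in the contraction region. That machinery is suited to metrics that vary with the state. The EKF metric varies only with time, so a straight segment can be drawn afresh at each instant, and its points need not be solutions. The proof above uses neither uniqueness of solutions nor any form of dependence on initial data. From the theory of differential equations it takes only existence and the fact that a solution bounded on a finite interval can be continued.

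The closest earlier argument is the mean value proof of Demidovich's criterion \cite{Dem,Pavlov}, whose versions for general norms are given in \cite{DJB,HC}. Its idea is the one behind Lemma~\ref{lem}. To reach Theorem~\ref{thm} from that criterion, one would derive the matrix identity of \cite{BS}, adapt the criterion to a moving norm, and then keep the solutions in the region where the inequality holds. The last step needs care, since $B_t$ may touch the boundary of that region and $\gamma$ may be zero. Related local statements assume that the solutions stay in the region \cite[Theorem~2]{HC}, that the rate is positive \cite[Corollary~2]{HC}, or that the tube lies in the interior of the region \cite[Section~III]{HCD}.

Here the first two steps reduce to the single line \eqref{affine}, because pairing with $w=P^{-1}\xi$ turns the gain and the Riccati equation into scalar products. The third step is read off the same formula. The restriction $\gamma<\underline q/(2\overline p)$, which \cite{BS} uses to show that $r(t)>0$, makes $S$ positive definite at the center of the ball, and averaging carries this strict sign out to the boundary. The textbook argument for strict differential inequalities then applies. Neither initial points on the boundary nor the case $\gamma=0$ calls for a limiting argument or an invariance theorem.

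\subsection{Comparison of convergence bounds}

Corollary~\ref{cor2}(a) has the radius found in \cite[Corollary~2]{BS}. Part (b) doubles it when $\alpha\ge2\zeta^+$ and $\gamma>0$, for convergence to the estimate only. For a linear output, \eqref{averaged} is the usual Lyapunov computation with a Taylor remainder, as in \cite{Krener}, which follows \cite{BBJ}. For a nonlinear output, it is the Lyapunov counterpart of the completion of the square in \cite[equation~(7)]{BS}, a counterpart that \cite[Section~4.2]{BS} regarded as hard to see. It keeps the factor $1/2$ of Taylor's formula and, like \cite{BS}, requires no bound on $\hat C$.

The factor $2$ in part (b) cannot be increased in general. Take $n=1$, $f(x)=-x+x^2/2$, $h=0$, $Q=2$ and $R=1$, with $\hat x\equiv0$ and $P\equiv1$. Then $\alpha=\infty$, $\kappa_A=1$, $\kappa_C=0$ and $\zeta^+=1-\gamma$. If $x(0)>2\zeta^+$, then $\dot x(0)>-\gamma x(0)$, so \eqref{decay} with $z_1=x$ and $z_2=\hat x$ fails for small $t>0$.

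\end{document}
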